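# The Excess over the Fluid Bound in Proportional Job Shop Scheduling and Packet Routing: Eventual Periodicity and an Ackermannian Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a job shop with integer processing times in which a fixed mix of jobs is repeated $n$ times. Bertsimas and Gamarnik gave a periodic schedule whose makespan exceeds the fluid bound $C_{\max}$ by $O(1)$. We ask whether this can be improved to exact optimality for large $n$. It can: the optimal excess is eventually periodic in $n$, and it is attained by repeating finitely many fixed blocks. However, no primitive recursive function of the size of the shop bounds how large $n$ must be, how long the blocks are in total, or how long the queues get. This holds already for packet routing, with or without path selection, with congestion $15n$ and paths of at most 18 edges. For such networks it is Ackermann-hard to distinguish an optimal makespan of $C_{\max}+3$ for all large $n$ from one of $C_{\max}+4$ for all $n$. Deciding whether a shop achieves excess at most $K$ for some $n$ is Ackermann-complete. With unit processing times it remains so for $K=3$, while it is elementary for $K\le 2$.

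## 1. INTRODUCTION

In a job shop, each job visits a prescribed sequence of machines, each machine performs one operation at a time without interruption, and the aim is to finish all jobs as early as possible. Packet routing along fixed paths is the special case in which the machines are the edges of a directed graph and every operation takes one time unit. With path selection, the scheduler also chooses the paths.

Bertsimas and Gamarnik [2] showed that the fluid relaxation of these problems is asymptotically exact. Its value $C_{\max}$ is the largest machine load, and their synchronization algorithm has makespan $C_{\max}+O(\sqrt{C_{\max}})$. Their sharpest guarantee concerns the *proportional case*, where a fixed mix of jobs is repeated $n$ times. There the optimal makespan $C^*$ has an *excess*
$$\delta(n)=C^*-C_{\max}$$
that is bounded independently of $n$. They conclude that the combinatorial structure of an instance loses its importance as the number of jobs grows.

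A bounded excess is known in greater generality. Sevast'janov [15] obtains it for arbitrary numbers of jobs by a geometric method, and Bertsimas and Sethuraman [3] obtain it by tracking the fluid solution. Masin and Raviv [13] give asymptotically optimal algorithms based on a time-indexed linear program. Recently, Zheng, Qu, Cai, and Mao [17] obtained a bounded excess for flexible job shops by joining a recurrent core to bounded initial and final pieces. These general guarantees do not identify the optimal additive term. The published hardness results that we know of establish NP-hardness, either for a single copy of each job (Williamson et al. [16]) or for cyclic schedules (Hall, Lee, and Posner [6]). They leave open the possibility that, from a moderate $n$ on, a well-chosen cycle with a suitable beginning and end is exactly optimal.

We show that an improvement of this kind always exists if several cycles are allowed. The sequence $\delta(n)$ is eventually periodic, and optimal schedules for large $n$ arise by repeating fixed blocks (Theorem 1). Our main result is that this improvement admits no primitive recursive bound (Theorem 4). For every primitive recursive function $f$ there is a packet routing network with $N$ edges, congestion $15n$, and paths of at most 18 edges, for which
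$$C^*=\begin{cases}15n+4,& n<n_0,\\ 15n+3,& n\ge n_0,\end{cases}\qquad\text{where } n_0>f(N).$$
For $n\ge n_0$, every optimal schedule builds a queue of more than $f(N)$ packets inside the network, and none consists of repetitions of blocks of total length at most $f(N)$. Moreover, no primitive recursive algorithm approximates the limiting excess of networks with this congestion and path length within a factor smaller than $4/3$. The guarantee of [2] for all these networks is $\delta(n)\le 255$. So the combinatorial structure is confined to a bounded term, but that term is Ackermann-hard to determine. The hardness concerns the behavior as $n$ grows; for a single $n$ given in unary, the decision problem is in NP.

The proofs connect scheduling with vector addition systems, or equivalently Petri nets. Modeling a shop by a Petri net is classical; see Hillion and Proth [8]. We use that direction, together with known tools, for the upper bounds. The main new step goes in the opposite direction. We construct a network in which $\delta(n)=3$ exactly when a given vector addition system has an accepting path of $n-2$ transitions (Theorem 3). We then apply the reachability lower bound of Czerwiński and Orlikowski [4] and Leroux [11].

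The obstacle is that a proportional instance has no release times, no deadlines, and no job that occurs only once. Nothing in it obviously prevents a simulated computation from being started many times. With unit processing times and excess at most two, computations can in fact be joined end to end at no cost, which makes the existence question elementary (Theorem 2). Excess three leaves room for an event that can happen only once.

Section 2 fixes the notation, and Section 3 collects what we need about vector addition systems. Section 4 proves the upper bounds for job shops. Section 5 proves the lower bound for fixed paths, and Section 6 extends it to path selection. Section 7 lists two open questions.

## 2. PROBLEM FORMULATION AND NOTATION

We follow the notation of [2]. There are $J$ machines and $I$ job types. A job of type $i$ consists of operations $(i,1),\dots,(i,J_i)$, to be performed in this order. Operation $(i,k)$ takes a positive integer time $p_{i,k}$. Let $\sigma_j$ be the set of operations of machine $j$, and let $J_{\max}=\max_i J_i$.

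A *mix* is a vector $b$ of positive integers. The instance of *order* $n\ge1$ has $nb_i$ jobs of type $i$. Its fluid bound is $C_{\max}=n\Omega$, where
$$\Omega=\max_j\sum_{(i,k)\in\sigma_j}p_{i,k}\,b_i .$$
Its optimal makespan is $n\Omega+\delta(n)$. By [2, Section 4.1],
$$0\le\delta(n)\le (J_{\max}-1)\Omega. \tag{1}$$
In packet routing we call the path of a type its *route*.

Starting every operation as early as its machine and its job allow gives integer starting times. We therefore divide time into *steps*, step $t$ being the interval $[t-1,t]$. Jobs of one type are interchangeable, so we may assume that they never overtake one another. For $k\ge2$, the *noninitial queue* $(i,k)$ holds the jobs that have finished $(i,k-1)$ and have not begun $(i,k)$. The *queue vector* lists the lengths of these queues.

It is convenient to write schedules as words. A *frame* says, for each machine, either that it is idle or which unit of which operation it performs. A frame determines the *machine state* before and after it, that is, the partly completed operations and their elapsed times. It first removes from the noninitial queues the jobs whose operations begin, and then adds the unfinished jobs whose operations end. A word of frames is a *schedule* if

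1. the machine states of consecutive frames agree;
2. no queue length ever becomes negative;
3. the machine state and the noninitial queues are empty at both ends.

The *job vector* of a schedule counts the jobs of each type that it begins. A *$K$-schedule of order $n$* is a schedule with job vector $nb$ and exactly $n\Omega+K$ frames. Since idle frames are allowed, one exists if and only if $\delta(n)\le K$.

## 3. VECTOR ADDITION SYSTEMS

A *vector addition system with states* (VASS) has finitely many states, $d$ counters, and finitely many transitions $(q,z,q')$ with $z\in\mathbb Z^d$. A configuration is a pair $(q,y)$ with $y\in\mathbb N^d$. The transition $(q,z,q')$ leads from $(q,y)$ to $(q',y+z)$ provided that $y+z\ge0$. Given an initial state $q_0$ and a set of final states, a path is *accepting* if it leads from $(q_0,0)$ to $(q,0)$ with $q$ final. A *unit VASS* has all its vectors in $\{-1,0,1\}^d$.

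The class ACKERMANN consists of the problems solvable in time $A(g(m))$ on inputs of size $m$, where $A$ is Ackermann's function and $g$ is primitive recursive. Hardness refers to primitive recursive reductions, and an ACKERMANN-hard problem has no primitive recursive algorithm [14]. A problem is *elementary* if it is solvable in time bounded by a tower of exponentials of fixed height. We use four known results.

**PROPOSITION 1.**

(a) [4, 11] *Deciding whether a unit VASS has an accepting path is ACKERMANN-hard.*

(b) [12] *Deciding whether a VASS has an accepting path is in ACKERMANN.*

(c) [7]; see also [1]. *Mark some transitions of a VASS. The numbers of marked transitions on its accepting paths form an eventually periodic set, and a finite description of this set is computable.*

(d) [10] *Whether two configurations of a VASS are reachable from each other can be decided in exponential space.*

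Part (d) is stated in [10] for systems without states. States are removed by subdividing loops and introducing one counter per state.

We next put a unit VASS into a form that a network can simulate. A *signal system* has finitely many *signals*. Each signal $x$ has a first bit $x^1$ and a second bit $x^2$. Some signals are designated as *counters*, and one signal $a$ is the *starter*. There is also a set of *clauses*, each a disjunction of exactly three literals on the bits, with repetitions allowed.

Suppose that the bits take values $x^1_j,x^2_j\in\{0,1\}$ in rounds $j=1,\dots,n$. The *surplus* of $x$ after round $j$ is
$$S_j(x)=\sum_{h=1}^{j}\bigl(x^1_h+x^2_h-1\bigr).$$
The values form a *solution of length $n$* if

- (S1) $S_n(x)=0$ for every signal $x$;
- (S2) $S_j(x)\ge0$ for every counter $x$ and every $j$;
- (S3) every clause holds in every round;
- (S4) $a^1_j=0$ for $j\ge2$.

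**PROPOSITION 2.** *From a unit VASS one can construct in polynomial time a signal system that has a solution of length $n$ if and only if the VASS has an accepting path of exactly $n-2$ transitions. Every solution yields such a path whose counter values all occur as surpluses of counter signals.*

*Proof.* Replace each state by two copies that record the parity of the number of transitions taken. Then no transition is a loop. Add one coordinate for each state $q$, with unit vector $e_q$, and put $s=(0,e_{q_0})$. Let $Z$ consist of the vectors $(z,e_{q'}-e_q)$ for the transitions $(q,z,q')$ and the vectors $(0,-e_q)$ for the final states $q$. Accepting paths of $n-2$ transitions correspond to sequences with
$$z_1=s,\qquad z_2,\dots,z_n\in Z,\qquad \sum_{h\le j}z_h\ge0\ \text{ for all } j,\qquad \sum_{h\le n}z_h=0. \tag{2}$$
Indeed, the new coordinates hold a single token, which marks the current state. Once a vector $(0,-e_q)$ removes it, no vector of $Z$ can follow.

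Introduce a counter signal $c_i$ for each coordinate $i$, and a signal $a_z$ for each $z\in Z\cup\{s\}$. The starter is $a_s$. For all $z$ and $i$, require that $a^1_z=1$ imply
$$(c_i^1,c_i^2)=(0,0),\ (1,0),\ \text{or } (1,1)\quad\text{according as } z(i)=-1,\ 0,\ \text{or } 1.$$
Each such requirement consists of two clauses. Require also that some $a^1_z$ equal 1. Split this long clause in the usual way, using first bits of new signals as auxiliary variables. Pad short clauses by repeating a literal.

In a solution, choose in each round $j$ a vector $z_j$ with $a^1_{z_j}=1$. The surpluses of the counters change by $z_j$ in that round. By (S4), $z_j\in Z$ for $j\ge2$. Every vector of $Z$ has a negative entry, so (S2) forces $z_1=s$. Now (S1) and (S2) give (2).

Conversely, a sequence (2) prescribes both bits of every counter, and the first bits of the other signals can be chosen to satisfy (S3) and (S4). The second bits of those other signals occur in no clause. Setting them to the complements of the first bits gives (S1). ∎

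## 4. OPTIMAL SCHEDULES FOR THE JOB SHOP SCHEDULING PROBLEM

We first show that, for large $n$, the single cycle of the synchronization algorithm can be replaced by finitely many cycles that give an optimal schedule. The proof applies to schedules the known technique of ordering and amalgamating runs of a VASS. The ordering goes back to Jančar [9]; see Anand, Schmitz, Schütze, and Zetzsche [1] for the technique and its history.

**THEOREM 1.** *Consider a job shop with integer processing times and a mix $b$.*

(a) *There are positive integers $n_0$ and $q$ such that $\delta(n+q)=\delta(n)$ for all $n\ge n_0$. For each $n\ge n_0$ there are words of frames $x_0,w_1,x_1,\dots,w_r,x_r$ such that*
$$x_0\,w_1^k\,x_1\cdots w_r^k\,x_r$$
*is an optimal schedule of order $n+kq$ for every $k\ge0$.*

(b) *A finite description of the sequence $\delta$ is computable. Deciding, given the shop, the mix, and $K$, whether $\delta(n)\le K$ for some $n$ is in ACKERMANN.*

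*Proof.* (a) Fix $K$, and write $n(\rho)$ for the order of a $K$-schedule $\rho$. For $K$-schedules $\rho=f_1\cdots f_m$ and $\rho'$, write $\rho\preceq\rho'$ if
$$\rho'=v_0f_1v_1\cdots f_mv_m$$
and the queue vector before each displayed $f_i$ is at least the queue vector before $f_i$ in $\rho$. There are finitely many frames, so this is a well-quasi-order by the lemmas of Dickson and Higman. Hence there is a finite set $B_K$ of $K$-schedules such that every $K$-schedule lies above a member of $B_K$.

Suppose that $\rho\preceq\rho'$ as above and also $\rho\preceq\rho''=w_0f_1w_1\cdots f_mw_m$. Let $g_i$ be the queue vector of $\rho$ after $i$ frames. In $\rho'$, the word $v_i$ leads from $g_i+d_i$ to $g_i+d_{i+1}$, where all $d_i\ge0$ and $d_0=d_{m+1}=0$. In $\rho''$, the word $w_i$ leads in the same way from $g_i+d'_i$ to $g_i+d'_{i+1}$. Both words begin and end in the machine state that $\rho$ has after $i$ frames.

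Extra jobs in the queues do not obstruct a word. Therefore $v_iw_i$ leads from $g_i+d_i+d'_i$ to $g_i+d_{i+1}+d'_{i+1}$. It follows that $v_0w_0f_1v_1w_1\cdots f_mv_mw_m$ is a schedule, and counting frames and jobs shows that it is a $K$-schedule above $\rho$. By iteration,
$$v_0w_0^k\,f_1\,v_1w_1^k\cdots f_m\,v_mw_m^k \tag{3}$$
is a $K$-schedule above $\rho$ of order $n(\rho')+k\bigl(n(\rho'')-n(\rho)\bigr)$. In particular, the set
$$M_\rho=\{n(\rho')-n(\rho):\rho\preceq\rho'\}\subseteq\mathbb N$$
is closed under addition.

By (1), only finitely many $K$ matter. Let $B$ be the union of the corresponding sets $B_K$. Choose $q>0$ that belongs to every $M_\rho\neq\{0\}$ with $\rho\in B$, for instance a product of positive members of these sets. Choose $n_1$ larger than all orders in $B$.

For $n\ge n_1$, an optimal schedule $\rho'$ of order $n$ lies above some $\rho\in B_{\delta(n)}$, and $M_\rho\ne\{0\}$. Take $\rho''\succeq\rho$ of order $n(\rho)+q$. Then (3) shows that $\delta(n+kq)\le\delta(n)$. So from $n_1$ on, $\delta$ is nonincreasing on each residue class modulo $q$. It is therefore constant on each class from some $n_0\ge n_1$ on. For $n\ge n_0$ the schedules (3) are optimal.

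(b) Build a VASS whose states record the machine state. Its counters are the noninitial queues, the numbers of jobs begun, and the number of frames. Each frame is represented by two transitions, one removing jobs from the queues and one adding them.

From the empty machine state the VASS may enter a final stage. There it subtracts $K$ from the number of frames. It then subtracts $(b,\Omega)$ from the numbers of jobs and frames one or more times, by marked transitions. An accepting path with $n$ marked transitions exists exactly when $\delta(n)\le K$. The VASS has at most exponential size, so the claims follow from (1) and Proposition 1(b) and (c). ∎

### 4.1. Excess at Most Two

The lower bound in Section 5 concerns excess three. The next result shows that, with unit processing times, no smaller constant would do.

**THEOREM 2.** *For job shops with unit processing times and $K\le2$, deciding whether $\delta(n)\le K$ for some $n$ is elementary.*

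*Proof.* Appending to each type a last operation on a new machine of its own leaves $\Omega$ unchanged and increases $\delta(n)$ by exactly one. We may therefore assume that $K=2$. The value $n=1$ can be tested directly.

Call a word $f_1\cdots f_{\ell+2}$ with $\ell\ge2$ a *segment of weight $\ell$* if

1. $f_1f_2$ can be executed from empty queues, so that $f_1$ contains only first operations of jobs;
2. $f_{\ell+2}$ contains only last operations of jobs;
3. every machine is idle in at least two frames.

A 2-schedule of order $n\ge2$ is a segment of weight $n\Omega$.

We claim that two consecutive segments $f_1\cdots f_{\ell+2}$ and $f'_1\cdots f'_{\ell'+2}$ of a schedule can be replaced by one segment of weight $\ell+\ell'$ with the same operations. First ignore the machine capacities, and superimpose $f'_1$ on $f_{\ell+1}$ and $f'_2$ on $f_{\ell+2}$. The queues stay nonnegative, because $f'_1f'_2$ can be executed from empty queues. Then remove the conflicts.

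- A machine that is busy in both $f_{\ell+1}$ and $f'_1$ is idle in one of $f_1,\dots,f_\ell$. Move its operation from $f'_1$ to that frame.
- A machine that is busy in both $f_{\ell+2}$ and $f'_2$ is idle in one of $f'_3,\dots,f'_{\ell'+2}$. Move its operation from $f_{\ell+2}$ to that frame.

We have only advanced first operations and postponed last operations, so the queues stay nonnegative and conditions 1 and 2 persist. Each machine has at most $\ell+\ell'$ operations in $\ell+\ell'+2$ frames, which is condition 3. This proves the claim. Consequently, $\delta(n)\le2$ whenever some schedule with job vector $nb$ is a concatenation of segments of total weight $n\Omega$.

Now build a VASS whose counters are the noninitial queues, the numbers of jobs begun, and the total weight. It has a transition with zero effect from a state $h$ to a state $h'$. From $h'$ it executes one segment, as in the proof of Theorem 1(b), and returns to $h$. The conditions defining a segment are checked in the states, of which exponentially many suffice. At $h$ it may repeatedly subtract $(b,\Omega)$ from the numbers of jobs and the weight.

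A path from $(h',0)$ to $(h,0)$ implies that $\delta(n)\le2$ for some $n\ge1$. Conversely, if $\delta(n)\le 2$ for some $n\ge2$, such a path exists. The opposite path, from $(h,0)$ to $(h',0)$, always exists. So Proposition 1(d) decides the question in doubly exponential space. ∎

## 5. A LOWER BOUND FOR PACKET ROUTING WITH FIXED PATHS

The goal of this section is the following simulation, from which the lower bounds follow.

**THEOREM 3.** *From a unit VASS one can construct in polynomial time a packet routing network with fixed simple paths, $\Omega=15$, $J_{\max}=18$, and all $b_i\in\{1,14\}$, such that for every $n\ge1$*
$$\delta(n)=\begin{cases}3&\text{if the VASS has an accepting path of } n-2 \text{ transitions},\\ 4&\text{otherwise.}\end{cases}$$
*Every 3-schedule yields such a path whose counter values all occur as lengths of noninitial queues. For every $n$ there is a 4-schedule in which no noninitial queue holds more than one packet.*

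Put $C=15n$. For $1\le j\le n$, *phase $p$ of round $j$* means step $15(j-1)+p$. The phases $2,\dots,16$ of the $n$ rounds cover the steps $2,\dots,C+1$ exactly once. Phase 17 of a round is phase 2 of the next one.

We describe the network by its routes. When routes *share* an edge, that edge and its two endpoints are identified. No other identifications are made. Proposition 4 in Section 6 checks that the resulting graph is acyclic, so the routes remain simple paths.

### 5.1. Clocks

A *clock* has four distinguished edges $u_0,u_1,v_0,v_1$ and four routes. For $i=0,1$:

- a *short* route of 3 edges begins with $u_i$, ends with $v_i$, and carries $14n$ packets;
- a *long* route of 18 edges begins with $u_i$, ends with $v_{1-i}$, and carries $n$ packets.

Each distinguished edge carries $C$ packets.

**PROPOSITION 3.** *Every schedule of a network containing a clock has makespan at least $C+3$. If equality holds, the $j$th packet of each long route crosses the $p$th edge of that route in phase $p$ of round $j$, for all $j$ and $p$. The clock alone has a schedule of makespan $C+3$ in which no packet waits after leaving its source.*

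*Proof.* Let $T$ be the makespan. Define the delay of a clock packet as the step of its last edge minus the step of its first edge. A short packet has delay at least 2, and a long packet at least 17. The $C$ crossings of $u_i$ occupy at best the first $C$ steps, and those of $v_i$ at worst the last $C$ steps. Hence
$$6C=2(14n\cdot2+n\cdot17)\le\text{total delay}\le 2C(T-C), \tag{4}$$
so $T\ge C+3$.

Suppose that $T=C+3$. Both inequalities in (4) are then tight. Thus $u_i$ is busy exactly in steps $1,\dots,C$, the edge $v_i$ is busy exactly in steps $4,\dots,C+3$, and no clock packet waits after leaving its source. In particular, $u_i$ carries a short packet in step $t$ if and only if $v_i$ carries one in step $t+2$.

Since $v_i$ is idle in step 3, the edge $u_i$ carries a long packet in step 1. For $2\le t\le C$, the edge $u_i$ carries a long packet in step $t$ if and only if $v_i$ does so in step $t+2$. This happens if and only if $u_{1-i}$ carried a long packet in step $t-15$. By induction, long packets start exactly in the steps $t\equiv1\pmod{15}$ with $t\le C$.

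Conversely, start the long packets in those steps and the short packets in the other steps up to $C$. Long packets then cross $v_0$ and $v_1$ in steps congruent to 3 modulo 15, and short packets in other steps. So nothing collides. ∎

Clocks let us impose periodic time windows. To *block* an edge $e$ in phase $p$, where $2\le p\le17$, we add a new clock and identify the $p$th edge of one of its long routes with $e$. In every 3-schedule, $e$ is then occupied in phase $p$ of every round.

A *gate* open in a set of phases $P\subseteq\{2,\dots,16\}$ is an edge that is blocked in all other phases of $\{2,\dots,16\}$. Every route through a gate, other than a clock route, will have at least one edge before the gate and at least two after it. In a 3-schedule its packets must therefore cross the gate within steps $2,\dots,C+1$, and hence in a phase of $P$ of one of the $n$ rounds.

### 5.2. The Network

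Take the signal system of Proposition 2. We make one *test* for each clause, containing its three literals, and one *start test*, containing the literal $\neg a^1$. An *occurrence* of a signal is an appearance of one of its bits in a test.

The rings below adapt the truth-setting component of the standard reduction to three-dimensional matching [5]. Testing a clause by competition for a few time slots is familiar from NP-hardness proofs such as [16]. Every route that is not part of a clock carries $n$ packets.

**THE CONSTRUCTION.**

1. *Rings.* For a signal with $m$ occurrences, create routes $R_0,\dots,R_{4m+3}$ of 13 edges each, with indices modulo $4m+4$.
   - $R_{2h}$ and $R_{2h+1}$ share their 2nd edge. This *entry gate* is open in phases 2 and 5.
   - $R_{2h+1}$ and $R_{2h+2}$ share their 11th edge. This *exit gate* is open in phases 11 and 14.

2. *Counters.* If the signal is a counter, extend $R_0$ to 14 edges. Its 12th edge is a *counter gate*, open in phase 15.

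3. *Tests.* Let $w=7$ for a clause and $w=2$ for the start test. Create a route of $w+3$ edges.
   - Its first edge is blocked in phases $2,\dots,15$.
   - Its $w$th edge is the *test edge*. For the start test only, this edge is blocked in phases 3 and 17.
   - Its $(w+1)$st edge is a gate open in phase $w+3$.

4. *Occurrences.* Give the three literals of a clause the phases $p=7,8,9$, and give the literal of the start test the phase $p=4$. Assign to the $h$th occurrence of a signal, $1\le h\le m$, the route $R_{4h}$ if the literal is negated and $R_{4h+1}$ otherwise. Identify the test edge with the $p$th edge of this route if the literal concerns the first bit, and with its $(p-3)$rd edge if it concerns the second bit.

Every gate, every first edge of a test route, and every distinguished edge of a clock carries $15n$ packets. A test edge carries $4n$ packets, and any other edge at most $14n$. So $\Omega=15$ and $J_{\max}=18$.

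### 5.3. Proof of Theorem 3

Proposition 3 gives $\delta(n)\ge3$. By Proposition 2, it remains to relate 3-schedules to solutions of length $n$, and to exhibit the 4-schedule.

*A 3-schedule yields a solution.* Consider one ring. Each of its entry and exit gates must pass $2n$ ring packets in $2n$ available steps, so all these steps are used. The exit phases 11 and 14 exceed the entry phases 2 and 5 by nine. Thus the average time from entry gate to exit gate is nine. No packet can take less, so none waits in between.

Each round therefore has two *slots*. For $2\le p\le11$, a packet of the first slot crosses its $p$th edge in phase $p$, and a packet of the second slot in phase $p+3$.

The routes used in one slot cover each entry and exit gate exactly once. Regard these gates as the vertices, and the routes as the edges, of an even cycle. This cycle has two perfect matchings, so a slot uses either all even routes or all odd routes. Set the bit of that slot to 1 in the first case and to 0 in the second. The route assigned to a literal then occupies the test edge in the phase of that literal exactly when the literal is false.

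The route $R_0$ carries $n$ packets, which is (S1). A counter gate must pass one packet of $R_0$ in phase 15 of every round. After that phase of round $j$, the queue of $R_0$ at this gate has length
$$\sum_{h\le j}(x^1_h+x^2_h)-j=S_j(x).$$
This proves (S2), and with Proposition 2 it gives the assertion about queue lengths.

Next consider the $j$th packet of a test route. The first edge is blocked in phases $2,\dots,15$, so the packet crosses it no earlier than phase 1 of round $j$. The gate has exactly $n$ available steps, so the packet crosses it in phase $w+3$ of round $j$. It must therefore cross the test edge in one of the phases
$$w,\quad w+1,\quad w+2 \tag{5}$$
of round $j$. For a clause, these are the phases of its three literals. Hence one literal is true, which is (S3).

For the start test, the phases (5) are 2, 3, and 4. Phase 3 is blocked. If $j\ge2$, phase 2 is blocked as well, since it is phase 17 of round $j-1$. So phase 4 is free of ring packets, which means that $a^1_j=0$. This is (S4).

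*A solution yields a 3-schedule.* Run the clocks as in Proposition 3. In each round, start one packet in phase 1 on every even route of a ring if the first bit is 1, and on every odd route otherwise. Do the same in phase 4 for the second bit. By (S1), each ring route sends exactly $n$ packets.

These packets never wait, except at a counter gate. There one packet crosses in phase 15 of each round, which (S2) makes possible.

Ring packets use each entry and exit gate once in each open phase. On a test edge, the route of a literal with phase $p$ uses only phases in $\{4,\dots,12\}$ that are congruent to $p$ modulo 3. Hence ring packets collide neither with one another nor with clocks. Among the phases (5), they occupy only those of false literals.

Start the $j$th packet of each test route in phase 1 of round $j$. Let it cross the test edge in a free phase among (5), and the gate in phase $w+3$. For a clause, a free phase exists by (S3). For the start test, phase 4 is free when $j\ge2$ by (S4). When $j=1$, phase 2 is free, because the clock blocking phase 17 first uses the edge in step 17. All packets arrive by step $C+3$.

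*A 4-schedule always exists.* Run the clocks and rings as above, with the bits $(1,0)$ for every signal in every round. Start the $j$th packet of each test route in phase 1 of round $j$, and let it cross the test edge in phase 13, which is always free. If $j<n$, it crosses its gate in phase $w+3$ of round $j+1$. The last packet crosses the gate in step $C+2$, after all clock packets have passed, and arrives in step $C+4$. No noninitial queue ever holds two packets. ∎

### 5.4. Consequences for Optimal Schedules

**THEOREM 4.** *Consider packet routing networks with fixed simple paths, $\Omega=15$, and $J_{\max}=18$. Let $N$ denote the number of edges.*

(a) *It is ACKERMANN-hard to distinguish networks with $\delta(n)=3$ for all sufficiently large $n$ from networks with $\delta(n)=4$ for all $n$.*

(b) *For every primitive recursive function $f$ there are a network and an integer $n_0>f(N)$ such that $\delta(n)=4$ for $n<n_0$ and $\delta(n)=3$ for $n\ge n_0$. For $n\ge n_0$, every optimal schedule has at some time more than $f(N)$ packets in one noninitial queue, and no optimal schedule has the form*
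$$w_1^{k_1}w_2^{k_2}\cdots w_r^{k_r}\qquad\text{with}\qquad |w_1|+\dots+|w_r|\le f(N). \tag{6}$$

(c) *For every eventually periodic set $S\subseteq\{2,3,\dots\}$ there is a network with $\delta(n)=3$ for $n\in S$ and $\delta(n)=4$ for $n\notin S$.*

*Proof.* Given a unit VASS, add a loop with zero effect at each final state and apply Theorem 3. If there is no accepting path, then $\delta(n)=4$ for all $n$. Otherwise $\delta(n)=3$ exactly for $n\ge n_0$, where $n_0-2$ is the length of a shortest accepting path. Part (a) follows from Proposition 1(a).

For (b), consider the procedure that builds this network, computes $f(N)$, and answers yes exactly when one of the following holds.

1. The VASS has an accepting path on which all counters are at most $f(N)$.
2. The network has a 3-schedule, of some order, of the form (6).

The first condition is checked by searching a finite graph. For the second, enumerate the nonempty words $w_1,\dots,w_r$ and treat $k_1,\dots,k_r,n$ as positive integer unknowns. A queue length at a given position of the $h$th copy of $w_i$ is affine in $h$. It is therefore nonnegative in all copies if it is nonnegative in the first and the last, and these two values are affine in the exponents. The conditions on the final queues, the job vector, and the length are linear as well. So each choice of words gives an integer program.

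The procedure is thus primitive recursive, and its positive answers are correct. By Proposition 1(a), it must answer no for some VASS that has an accepting path. Every accepting path of this VASS reaches a counter value above $f(N)$. Counters change by at most one per transition, so $n_0>f(N)$. Theorem 3 gives the statement about queues, and the failure of condition 2 gives the statement about (6).

For (c), apply Theorem 3 to a finite automaton, viewed as a VASS without counters, whose accepting paths have the lengths $n-2$ with $n\in S$. ∎

Theorems 1(b) and 4(a) show that deciding whether $\delta(n)\le K$ for some $n$ is ACKERMANN-complete, even with unit processing times and $K=3$. Part (a) also rules out a primitive recursive algorithm that computes a number $\kappa$ with
$$\limsup_{n\to\infty}\delta(n)\le\kappa<\tfrac43\limsup_{n\to\infty}\delta(n).$$
Part (c) shows that eventual periodicity in Theorem 1 cannot be strengthened to convergence.

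## 6. THE LOWER BOUND WITH PATH SELECTION

Suppose now that only the source and the destination of each packet are given. The bound $C_{\max}$ of [2, Section 6] is then the smallest possible maximum edge load of a fractional multicommodity flow. Our networks leave no choice of path.

**PROPOSITION 4.** *The network of Section 5.2 is acyclic, and each route is the only directed path from its source to its destination.*

*Proof.* First omit the clocks. The shared edges are then the entry gates, the test edges, and the exit gates. No two of them have a common endpoint, since a test edge occupies one of the positions $4,\dots,9$ of a ring route. Each route meets at most one shared edge of each kind, in the order just listed. So the graph is acyclic, and a path can change routes only by crossing a shared edge.

A path that leaves a test route does so at the test edge, and afterwards it can reach only destinations of ring routes. So test routes are unique.

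A path between the ends of a ring route $R$ must use the entry gate and the exit gate of $R$. It leaves the entry gate along $R$ or one neighbor of $R$ in the ring. It reaches the exit gate along $R$ or the other neighbor. If these two routes differed, they would have to share a test edge. This is impossible, because two routes of one ring that contain test edges have cyclic distance at least three. Hence the path is $R$.

A clock by itself is acyclic and has exactly one path from each of its sources to each of its destinations. Now add the clocks one at a time. Each addition glues two acyclic graphs along one edge $e=(y,z)$, which lies on a unique route in each of them. In each graph, therefore, $e$ is the only path from $y$ to $z$, and there is no path from $z$ to $y$. A cycle in the union would require a path from $z$ to $y$ in one of the graphs. A new path between two nodes of the same graph would require a path other than $e$ between $y$ and $z$ in the other graph. Neither exists, so both properties are preserved. ∎

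**THEOREM 5.** *Theorems 3 and 4 also hold for packet routing with path selection, with the excess measured from the multicommodity flow bound.*

*Proof.* By Proposition 4, every packet and every fractional flow must follow the routes of the construction. So the flow bound is $15n$, and the feasible schedules are those of the problem with fixed paths. ∎

## 7. CONCLUDING REMARKS

In the proportional case, the guarantee of Bertsimas and Gamarnik can be improved to exact optimality for large $n$ by schedules that are periodic in pieces. There is no primitive recursive bound on when such schedules become optimal, on their queues, or on the total length of their pieces. In our networks a simple periodic schedule with queues of length one is always within one time unit of the optimum, and all of the difficulty lies in saving that unit.

Two questions remain open. First, our construction bounds the route lengths and the load per repetition, but it uses many machines. We do not know whether the lower bound persists for a fixed number of machines. Second, we do not know whether the limiting excess of an arbitrary shop can be approximated within some constant factor by a primitive recursive algorithm. Theorem 4 shows that such a factor would have to be at least $4/3$.
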